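\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\Os}{O^{*}}
\DeclareMathOperator{\sgn}{sgn}

\title{Fair and Efficient Matching with Two Features Is PPAD-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study one-sided matching when each object has $X$ features and utilities are linear in them. For $X=1$, a sort finds an envy-free and Pareto efficient lottery. We prove that for $X=2$ the problem is already PPAD-complete, and so is approximating a Hylland--Zeckhauser equilibrium. We then determine how much a dominant spectral direction helps. If all utilities are within $\Delta$ of a common score, linear programming gives exact efficiency with envy $O(\Delta)$, or exact envy-freeness with efficiency loss $O(\Delta^2)$. Both exponents are optimal: for every $\eta>0$, achieving envy $\Delta^{1+\eta}$ and loss $\Delta^{2+\eta}$ together is PPAD-complete, again with two features. On the same domain we give a strategyproof, symmetric mechanism with loss $O(\Delta^2+\Delta/I)$ for $I$ agents.
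\end{abstract}

\section{Introduction}

Schools, apartments and products are often compared through a few attributes. A market with thousands of objects may then have a utility matrix of very small rank, and one direction, overall quality, may explain nearly all of it. Such preferences are easy to report. It is natural to hope that they also make a fair and efficient allocation easy to compute.

Aldridge \cite{Ald} pursues this hope by projecting agents and objects onto the leading singular vector of the feature matrix and matching them in sorted order. The welfare loss per agent is at most first order in the projection error. The fairness guarantee is conditional, and it fails when agents largely agree on which objects are best. That paper suggests retaining more singular vectors, and leaves open the design of a mechanism with an incentive guarantee. We ask what any polynomial-time method can gain from few features and a large spectral gap.

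\subsection{The Challenge of a Second Feature}

Once lotteries are allowed, an envy-free and Pareto efficient allocation always exists \cite{HZ}. With one feature it is found by sorting. With two, objects are points in the plane and each preference is described by one angle. Agents are therefore naturally ordered, and prices form a convex surface over the plane. This structure suggests a sweep or a dynamic program. If the second feature is also weak, one might expect to correct the rank-one solution by perturbation.

\subsection{Existing Results and Their Limitations}

For unrestricted utilities, finding an envy-free and efficient lottery is PPAD-complete \cite{TV,CHR}, as is approximating a Hylland--Zeckhauser (HZ) equilibrium \cite{CCPY,VY}. These reductions give each gate its own goods and specify separately which agents value them. They place no bound on the rank. With two features that freedom is gone, since one number fixes an agent's preferences over every object in the market.

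\subsection{Our Approach}

When one feature dominates, it acts as a currency: agents can be compensated by shifting a little probability between good and bad objects. This gives our algorithms.

The same regime yields the lower bound. Supporting prices are a small perturbation of the dominant feature. Each agent's dual variables define a line, and two agents who consume the same object must have lines that meet at a prescribed point. The admissible perturbations thus move like a planar mechanical linkage. We show that such a linkage can add numbers and cross wires. Equal budgets then push the \emph{slope} of each line in a direction determined by its \emph{intercept}. This one-way influence suffices to simulate a game.

\subsection{Contributions}

\begin{enumerate}
\item \textbf{A dichotomy in the number of features.} An envy-free and efficient allocation takes one sort for $X=1$ (Proposition~\ref{prop:one}) and is PPAD-complete to find for every $X\ge2$ (Theorem~\ref{thm:main}). Approximate HZ equilibrium is PPAD-complete at rank two (Corollary~\ref{cor:hz}).
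\item \textbf{The value of a spectral gap.} Within distance $\Delta$ of a common score, the (envy, loss) pairs $(10\Delta,0)$ and $(0,300\Delta^2)$ are achievable in polynomial time for any $X$ (Theorem~\ref{thm:alg}). The pair $(\Delta^{1+\eta},\Delta^{2+\eta})$ is PPAD-complete for $X=2$ (Theorem~\ref{thm:sharp}).
\item \textbf{An incentive guarantee.} On this domain, a strategyproof and symmetric mechanism has loss at most $300\Delta^2+7\Delta/I$ (Theorem~\ref{thm:sp}).
\end{enumerate}

\section{Related Literature}

\subsection{Pseudo-Markets and Their Complexity}

Hylland and Zeckhauser \cite{HZ} obtain envy-free and efficient lotteries from a market with equal budgets. Equilibria are computable in polynomial time with a fixed number of agents or goods \cite{AJT}, or with two utility values per agent \cite{VY}. Chen, Chen, Peng and Yannakakis \cite{CCPY} prove PPAD-hardness with four values, and Panageas, Shein, Taherijam and Vazirani \cite{PSTV} with three. Braverman, Liu, Xue and Zhou \cite{BLXZ} treat constant error, and Liu, Tao and Yan \cite{LTY} show that exact equilibria are FIXP-complete. Tr\"obst and Vazirani \cite{TV} extend PPAD-hardness from equilibria to all envy-free and efficient lotteries.

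The closest works are \cite{CCPY,TV}, and we borrow from both (Table~\ref{tab:comp}). From \cite{CCPY} we take the use of threshold games \cite{PP} and of first-order expansions in prices. From \cite{TV} we take the idea of recovering prices by duality and equalizing budgets through a chain of interpolating agents.

\subsection{Low-Rank Markets and Games}

Kroer and Peysakhovich \cite{KP} use low rank to scale fair division to large instances. Kroer, Mehta and Nan \cite{KMN} compute exact equilibria of Fisher markets with chores efficiently at rank two. Our result shows that matching markets behave differently at that rank. For bimatrix games, Mehta \cite{Meh} proves PPAD-hardness when the sum of the payoff matrices has constant rank. There each player's own matrix is unrestricted, whereas here the whole utility matrix has rank two. Our wire crossing adapts a device from graphic statics, in which a joint is inserted where two bars cross \cite{Bow}.

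\subsection{Approximate Mechanisms}

Zhou \cite{Zhou} shows that efficiency, symmetry and strategyproofness are incompatible. For general utilities, multiplicative approximations are known under truthfulness \cite{ACGH} and under envy constraints \cite{GTV}. Our guarantees are additive and vanish with $\Delta$. After constructing a currency, we use standard tools: assignment prices \cite{SS}, and Vickrey--Clarke--Groves (VCG) payments balanced through an excluded agent, as proposed by Faltings \cite{Fal}.

\begin{table}[t]
\centering\small
\begin{tabular}{@{}llll@{}}
\toprule
Work & Restriction & Target & Complexity\\
\midrule
\cite{VY} & Two utility values & HZ equilibrium & Polynomial\\
\cite{CCPY,PSTV} & Four or three values & Approximate HZ & PPAD-complete\\
\cite{TV,CHR} & None & Envy-free and efficient & PPAD-complete\\
This work & Rank two & Envy-free and efficient; approximate HZ & PPAD-complete\\
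\bottomrule
\end{tabular}
\caption{Comparison with earlier complexity results.}
\label{tab:comp}
\end{table}

\section{Model and Definitions}

\subsection{The Matching Problem}

We use the model of \cite{Ald}. There are $I$ agents. Object $j$ has integer capacity $M_j\ge1$, with $\sum_jM_j=I$. Agent $i$ has a preference vector $u_i\in\R^X$, object $j$ has a feature vector $f_j\in\R^X$, and $U_{ij}=u_i\cdot f_j$. All data are rational. Agents are listed individually, so splitting objects into unit-capacity copies does not affect our results. The singular values of the feature matrix are $\sigma_1\ge\sigma_2\ge\cdots$.

\begin{definition}[Allocation]
An allocation is a nonnegative matrix $P$ with row sums $1$ and column sums $M_j$. Agent $i$ receives the lottery $P_i$ and has utility $U_i\cdot P_i$. The uniform lottery is $\mu=(M_j/I)_j$.
\end{definition}

\subsection{Fairness and Efficiency}

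\begin{definition}[Envy]
$P$ is $e$-envy-free if $U_i\cdot P_k\le U_i\cdot P_i+e$ for all $i,k$. It is envy-free if this holds with $e=0$.
\end{definition}

\begin{definition}[Efficiency]
$P$ is Pareto efficient if no allocation is weakly better for all agents and strictly better for one. It is $g$-efficient if no allocation $P'$ has $U_i\cdot P'_i>U_i\cdot P_i+g$ for all $i$.
\end{definition}

A mechanism is \emph{strategyproof} if truthful reporting always maximizes an agent's expected utility. It is \emph{symmetric} if equal reports receive equal lotteries.

\subsection{Aligned Markets}

\begin{definition}[Alignment]
A common score is a vector $b$ with $\mu\cdot b=0$ and $\sum_j\mu_j|b_j|=1$. The market is $\Delta$-aligned if $|U_{ij}-b_j|\le\Delta$ for all $i,j$. We take $b$ and $\Delta\le1/100$ to be part of the input.
\end{definition}

\begin{remark}[Relation to the spectral gap]
Let $v_1$ be the leading right singular vector of the feature matrix. Suppose that $\lVert u_i\rVert_2=1$ and $u_i\cdot v_1\ge a>0$ for all $i$, and that the scores $f_j\cdot v_1$ have mean absolute deviation $\kappa>0$ under $\mu$. Then $|U_{ij}-(u_i\cdot v_1)(f_j\cdot v_1)|\le\sigma_2$. After a positive affine change of each agent's utilities, one can therefore take $\Delta=\sigma_2/(a\kappa)$.
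\end{remark}

\section{Proposed Methodology}

\subsection{One Feature}

\begin{proposition}\label{prop:one}
For $X=1$, an envy-free and Pareto efficient allocation is found by sorting.
\end{proposition}
\begin{proof}
Sort the $I$ units of capacity by feature value. Give the top units to the agents with $u_i>0$, the bottom units to those with $u_i<0$, and the rest to those with $u_i=0$. Share equally within each group. No agent prefers another group's lottery. The allocation maximizes $\sum_{i:u_i\ne0}U_i\cdot P_i/|u_i|$, so it is Pareto efficient.
\end{proof}

\subsection{The Common Score as a Currency}

For the rest of this section the market is $\Delta$-aligned and $X$ is arbitrary. Put
\[
\zeta_j=\mu_j\Big(\sgn b_j-\sum_l\mu_l\sgn b_l\Big).
\]
Then $\sum_j\zeta_j=0$, $|\zeta_j|\le2\mu_j$ and $b\cdot\zeta=1$. Also $\lVert\zeta\rVert_1\le1$, since a mean absolute deviation is at most a standard deviation. Hence $|U_i\cdot\zeta-1|\le\Delta$. Normalize utilities by
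\[
V_{ij}=\frac{U_{ij}-U_i\cdot\mu}{U_i\cdot\zeta},\qquad\text{so that}\qquad V_i\cdot\mu=0,\quad V_i\cdot\zeta=1.
\]
Every lottery $R$ satisfies
\begin{equation}\label{eq:close}
|(U_i\cdot\zeta)\,V_i\cdot R-b\cdot R|\le2\Delta.
\end{equation}

Let $\lambda=24\Delta$. For an allocation $Q$ and transfers $t$ with $\sum_it_i=0$ and $|t_i|\le12\Delta$, define
\[
Q[t]_i=(1-\lambda)(Q_i+t_i\zeta)+\lambda\mu.
\]
This is an allocation, because $|t_i\zeta_j|\le\lambda\mu_j$. For all $i,k$,
\begin{equation}\label{eq:transfer}
V_k\cdot Q[t]_i=(1-\lambda)(V_k\cdot Q_i+t_i),\qquad b\cdot Q[t]_i=(1-\lambda)(b\cdot Q_i+t_i).
\end{equation}

Call $Q$ \emph{balanced} if $b\cdot Q_i=0$ for all $i$. In that case $|V_k\cdot Q_i|\le3\Delta$ by \eqref{eq:close}. Set
\[
W=\max_{Q\text{ balanced}}\frac1I\sum_iV_i\cdot Q_i,\qquad \phi=\max_P\min_iV_i\cdot P_i.
\]
The uniform allocation shows that $W,\phi\ge0$, and we have $W\le3\Delta$.

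\begin{lemma}\label{lem:maxmin}
Every allocation $P$ attaining $\phi$ has $-2\Delta\le b\cdot P_i\le6\Delta$ for all $i$. Moreover, $(1-\lambda)\phi\le W$.
\end{lemma}
\begin{proof}
The lower bound follows from $\phi\ge0$ and \eqref{eq:close}. Since $\sum_ib\cdot P_i=0$, some agent has $b\cdot P_i\le0$, so $\phi\le3\Delta$. If $b\cdot P_i>6\Delta$, then $V_k\cdot P_i>3\Delta\ge\phi$ for every $k$. Let $i$ exchange a small fraction of her lottery with each other agent. Everyone then has value above $\phi$, a contradiction. Finally, the transfers $t_i=-b\cdot P_i$ make $P[t]$ balanced, with average value at least $(1-\lambda)\phi$.
\end{proof}

\begin{lemma}[Second-order loss]\label{lem:loss}
Let $Q$ be balanced with $\frac1I\sum_iV_i\cdot Q_i\ge W-\beta$. Let $\sum_it_i=0$ and $|t_i|\le6\Delta$. Then $Q[t]$ is $(300\Delta^2+1.01\beta)$-efficient.
\end{lemma}
\begin{proof}
Let $v_i=V_i\cdot Q[t]_i$, with average $\bar v$. Then $|v_i|\le9\Delta$, $|\bar v|\le3\Delta$ and $\bar v\ge(1-\lambda)W-\beta$. Suppose that $V_i\cdot P'_i\ge v_i+g$ for all $i$. Applying the transfers $\bar v-v_i$ to $P'$ gives every agent at least $(1-\lambda)(\bar v+g)$. By Lemma~\ref{lem:maxmin}, $\bar v+g\le W/(1-\lambda)^2$. As $\lambda\le0.24$,
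\[
g\le\beta+W\big((1-\lambda)^{-2}-(1-\lambda)\big)\le\beta+3\Delta\cdot4.1\lambda\le\beta+296\Delta^2.
\]
Returning from $V$ to $U$ multiplies gains by at most $1.01$.
\end{proof}

\subsection{Fairness and Welfare Guarantees}

\begin{algorithm}[h]
\caption{Envy-free matching in an aligned market}\label{alg:ef}
\begin{algorithmic}[1]
\State Find a balanced $Q$ attaining $W$ by linear programming
\State Find $\pi$ with $\sum_i\pi_i=0$ and $V_k\cdot Q_k-\pi_k\ge V_k\cdot Q_i-\pi_i$ for all $i,k$
\State \Return $Q[-\pi]$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:alg}
In a $\Delta$-aligned market one can compute in polynomial time
\begin{enumerate}
\item[(a)] an envy-free and $300\Delta^2$-efficient allocation;
\item[(b)] a $10\Delta$-envy-free and Pareto efficient allocation.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Permuting the rows of $Q$ preserves balance. The identity is therefore an optimal assignment of these rows to agents, and assignment duality supplies the $\pi$ of Algorithm~\ref{alg:ef}. Its inequalities give $|\pi_k-\pi_i|\le6\Delta$, so $|\pi_i|\le6\Delta$. Envy-freeness follows from \eqref{eq:transfer}, and efficiency from Lemma~\ref{lem:loss}.

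(b) Among the allocations attaining $\phi$, maximize $\sum_iV_i\cdot P_i$. The result is Pareto efficient. By Lemma~\ref{lem:maxmin}, $U_i\cdot(P_k-P_i)\le b\cdot(P_k-P_i)+2\Delta\le10\Delta$.
\end{proof}

\subsection{Strategyproofness}

\begin{theorem}\label{thm:sp}
Fix $b$ and $\Delta$ before reports are made. On the domain of utilities within $\Delta$ of $b$, there is a polynomial-time, strategyproof and symmetric mechanism whose outcome is $(300\Delta^2+7\Delta/I)$-efficient.
\end{theorem}
\begin{proof}
For each agent $k$, let $Q^k$ be the balanced allocation of least Euclidean norm among those maximizing $\sum_{i\ne k}V_i\cdot Q_i$. It is found by convex quadratic programming. For $i\ne k$, define the VCG payment
\[
\pi_i^k=\max_{Q\text{ balanced}}\sum_{l\ne i,k}V_l\cdot Q_l-\sum_{l\ne i,k}V_l\cdot Q^k_l .
\]
It lies in $[0,6\Delta]$, because agent $i$'s value varies by at most $6\Delta$ over balanced allocations. Put $\pi_k^k=-\sum_{i\ne k}\pi_i^k$. Let $Q$ and $\pi$ be the averages over $k$. Then $\sum_i\pi_i=0$ and $|\pi_i|\le6\Delta$. Output $Q[-\pi]$.

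By \eqref{eq:transfer}, agent $i$'s true normalized utility is $\frac{1-\lambda}{I}\sum_k(V_i\cdot Q_i^k-\pi_i^k)$. The term $k=i$ does not depend on her report. Every other term is a VCG utility, which truthful reporting maximizes. The construction commutes with permutations of agents, so it is symmetric. Each $Q^k$ has total value at least $IW-6\Delta$, so Lemma~\ref{lem:loss} applies with $\beta=6\Delta/I$.
\end{proof}

\section{Computational Complexity}

\begin{theorem}[Two features]\label{thm:main}
For every $X\ge2$, finding an envy-free and Pareto efficient allocation is PPAD-complete. This holds even when all features and preferences are nonnegative and $\sigma_2/\sigma_1\le I^{-1/2}$.
\end{theorem}

\begin{theorem}[Optimality of both exponents]\label{thm:sharp}
For every fixed $\eta>0$, finding a $\Delta^{1+\eta}$-envy-free and $\Delta^{2+\eta}$-efficient allocation in a $\Delta$-aligned market with $X=2$ is PPAD-complete.
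\end{theorem}

Membership follows from the theorem that finding an exactly envy-free and Pareto efficient allocation is in PPAD for arbitrary rational utilities \cite{CHR} (see also \cite{TV}). For hardness we use the following result.

\begin{theorem}[{\cite[Theorem 4.23]{DFHM}}]\label{thm:game}
Given a directed graph on $\{1,\dots,N\}$ with in-degrees at most two, put $\psi_v(\xi)=\sum_{v'\to v}\xi_{v'}-\frac12$. It is PPAD-hard to find $\xi\in[0,1]^N$ such that, for every $v$,
\begin{equation}\label{eq:game}
\psi_v(\xi)>\tfrac1{10}\ \Rightarrow\ \xi_v\le\tfrac1{10},\qquad
\psi_v(\xi)<-\tfrac1{10}\ \Rightarrow\ \xi_v\ge\tfrac9{10}.
\end{equation}
\end{theorem}

Fix such a \emph{threshold game}, with $N\ge2$. We write $\Os(t)$ for a quantity of absolute value at most $N^{O(1)}t$. The exponent is an absolute constant. In particular, it does not depend on the parameters $\eps$ and $\delta$ introduced in Section~\ref{sec:market}.

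\subsection{Systems of Lines}

A \emph{line} is an affine function $z:\R\to\R$. Its slope is $\dot z$ and its norm is $\lVert z\rVert=\max_{|y|\le8}|z(y)|$. A \emph{line system} has lines as unknowns. Each constraint involves two distinct unknowns and reads
\[
z(d)\le z'(d)+e\qquad\text{or}\qquad z(d)=z'(d)+e,
\]
with \emph{height} $d\in\{1,\dots,7\}$ and $e\in\{0,\pm\frac12,\pm1\}$. A \emph{$\nu$-solution} violates each constraint by at most $\nu$. For $\xi\in[0,1]^N$, let
\[
Z_v^\xi(y)=\psi_v(\xi)+\xi_v\,y.
\]

\begin{definition}[Encoding]
A system with distinguished unknowns $Z_0,\dots,Z_N$ encodes the game if the following hold.
\begin{enumerate}
\item[(E1)] For every $\xi\in[0,1]^N$ there is a solution with $Z_0=0$ and $Z_v=Z_v^\xi$ for $v\ge1$, in which all unknowns are bounded by an absolute constant.
\item[(E2)] Every $\nu$-solution has $\lVert Z_v-Z_0-Z_v^\xi\rVert=\Os(\nu)$ for $v\ge1$, where $\xi_v$ is the point of $[0,1]$ nearest to $\dot Z_v-\dot Z_0$.
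\end{enumerate}
\end{definition}

The conclusion of (E2) is unaffected by changing the distinguished lines by $\Os(\nu)$.

\begin{lemma}[Arithmetic]\label{lem:arith}
The game is encoded by a line system of size $O(N)$ with heights at most $5$.
\end{lemma}
\begin{proof}
Adding one line to all unknowns changes no constraint, so we may analyze the system with $Z_0=0$. Each gadget below has its own auxiliary unknowns $A,A'$.

To declare an unknown $C$ a \emph{scalar}, impose
\[
A(1)=C(1),\quad A(2)=Z_0(2),\quad A(3)=A'(3),\quad A'(4)=Z_0(4),\quad A'(5)=C(5).
\]
These give $A(3)=-C(1)$ and $C(5)=C(1)$. They can be satisfied exactly when $C$ is constant. For scalars $C,C',C''$, the constraints
\[
A(1)=C(1),\quad A(3)=C'(3),\quad A'(2)=A(2),\quad A'(1)=Z_0(1),\quad A'(3)=C''(3)
\]
can be satisfied exactly when $C''=C+C'$.

For each $v$ take a scalar $C_v$ with $Z_0(1)\le C_v(1)\le Z_0(1)+1$. Use at most three additions to form $C'_v=C_v+\sum_{v'\to v}C_{v'}$ and $C''_v=C'_v+C_v$. Impose $Z_v(1)=C'_v(1)-\frac12$ and $Z_v(2)=C''_v(2)-\frac12$. Setting $C_v=\xi_v$ gives (E1). Each $Z_v$ is tied to $C_v$ and the $C_{v'}$ by a bounded number of fixed linear equations. In a $\nu$-solution the identities above thus hold up to $O(\nu)$, which gives (E2).
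\end{proof}

A line has two degrees of freedom, so it can carry one signal horizontally and another vertically. This lets us make the system planar.

\begin{lemma}[Crossing wires]\label{lem:grid}
The game is encoded by a line system whose unknowns form a rectangular grid of size $O(N)\times O(N)$. Every constraint joins two grid neighbors, and each pair has at most one constraint.
\end{lemma}
\begin{proof}
Let the system of Lemma~\ref{lem:arith} have unknowns $z_1,\dots,z_n$ and $m$ constraints. Take unknowns $w_{r,l}$ for $1\le r\le2n$ and $1\le l\le m$. Impose $w_{r,l}(6)=w_{r,l+1}(6)$ for odd $r$, and $w_{r,l}(7)=w_{r,l+1}(7)$ for even $r$. Rows $2a-1$ and $2a$ will carry $z_a(6)$ and $z_a(7)$.

Suppose that the $l$th constraint relates $z_a(d)$ and $z_{a'}(d)$, with $a<a'$. Impose that same relation between $w_{2a,l}(d)$ and $w_{2a+1,l}(d)$. Also impose
\begin{gather*}
w_{2a,l}(6)=w_{2a-1,l}(6),\qquad w_{2a'-1,l}(7)=w_{2a',l}(7),\\
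w_{r,l}(d)=w_{r+1,l}(d)\quad(2a+1\le r\le2a'-2).
\end{gather*}
Call $w_{2a,l}$ a copy of $z_a$, and $w_{2a'-1,l}$ a copy of $z_{a'}$. Distinguish one copy of each of $Z_0,\dots,Z_N$.

Given a solution $z$, define $w_{r,l}$ by two values. At height $6$ or $7$ it takes the value carried by its row. At height $d\le5$ it takes $z_a(d)$ if $r\le2a$, and $z_{a'}(d)$ otherwise. Every copy equals its original and all constraints hold. This proves (E1).

Given a $\nu$-solution $w$, define $z_a$ by $z_a(6)=w_{2a-1,1}(6)$ and $z_a(7)=w_{2a,1}(7)$. Errors add along rows, so each copy agrees with its original at heights $6$ and $7$ up to $\Os(\nu)$. It therefore agrees in norm up to $\Os(\nu)$. Errors also add along column $l$, so $z$ satisfies the $l$th constraint up to $\Os(\nu)$. This proves (E2).
\end{proof}

\subsection{Placing Objects in the Plane}

We next realize the grid by objects $j$ with coordinates $(x_j,y_j)$ and by \emph{cells} $i$, which will become types of agents.

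\begin{proposition}\label{prop:plane}
In polynomial time one can construct numbers $x_j\ge0$, $y_j$ and $h_j$, positive integers $H$ and $\theta_i$, and lines $\ell_i$, all of magnitude $\Os(1)$, together with sets $T_i$ of objects and $N+1$ \emph{active} cells $0,\dots,N$, with the following properties. Put $S_{ij}=h_j-\theta_ix_j+\ell_i(y_j)$.
\begin{enumerate}
\item[(i)] Each $Hy_j$ is a nonzero integer and $|y_j|\le8$. Each $T_i$ contains objects with both signs of $y_j$. Every object lies in some $T_i$.
\item[(ii)] The following system in numbers $p_j$ and lines $z_i$ encodes the game, with the active cells distinguished:
\begin{equation}\label{eq:cells}
p_j-z_i(y_j)+S_{ij}\ge0\ \text{ for all }i,j,\qquad\text{with equality for }j\in T_i.
\end{equation}
\item[(iii)] If $i$ is active, then $S_{ij}=0$ for $j\in T_i$. For $j\notin T_i$, the solutions in (E1) have slack at least $1$ in \eqref{eq:cells}.
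\end{enumerate}
\end{proposition}
\begin{proof}
\emph{Layout.} Write $[c,t]$ for the unit square with corners $\{c,c+1\}\times\{t,t+1\}$. Let the system of Lemma~\ref{lem:grid} have $E$ constraints, and put $L=4E+4$. Give the unknown $w_{r,l}$ the \emph{beam} of squares
\[
[c,\,3(r-l+m)],\qquad (r+l-1)L+1\le c\le(r+l+1)L-2.
\]
Distinct beams share no corner, since two unknowns with equal $r-l$ have values of $r+l$ at least two apart.

The $k$th constraint joins unknowns with $r+l=a$ and $r+l=a+1$ for some $a$. Their beams lie in rows $t$ and $t+3$, in some order. Put $c=aL+4k$. Attach the \emph{pad} $[c-1,t+1]$ to the lower beam and the pad $[c,t+2]$ to the upper beam:
\[
\begin{array}{r|cccc}
t+3&\square&\square&\square&\square\\
t+2& & &\square& \\
t+1& &\blacksquare& & \\
t&\blacksquare&\blacksquare&\blacksquare&\blacksquare
\end{array}
\]
Each pad shares a side with its beam. The two pads share only the \emph{contact} $(c,t+2)$. Contacts lie in distinct columns divisible by four, so squares belonging to different unknowns meet only at contacts.

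The cells are all the beam squares and pads, and the objects are their corners. Make one beam square of each distinguished unknown active. Let $T_i$ consist of the four corners of $i$, with one exception: for an inequality $w(d)\le w'(d)+e$, remove the contact from the set of the pad of $w$.

\emph{Heights.} Choose $H\ge2$ so that all corners lie in $\{0,\dots,H-1\}^2$. Put $o_c=-H$ for odd $c$. Put $o_c=dH-t$ if $(c,t)$ is the contact of a constraint of height $d$. Put $o_c=1$ otherwise. The object $j=(c,t)$ has
\[
y_j=(o_c+t)/H.
\]
This is positive in even columns and negative in odd columns, and it equals $d$ at a contact. Property (i) follows.

\emph{A convex lifting.} Let $K=16H^3$. For a cell $i=[c,t]$ and an object $j=(c',t')$, define
\begin{align*}
S^0_{ij}={}&(t'-t)(t'-t-1)+K(c'-c)(c'-c-1)\\
&+(2t+1)\big(o_c+(c'-c)(o_{c+1}-o_c)-o_{c'}\big).
\end{align*}
The last term vanishes for $c'\in\{c,c+1\}$. Its absolute value is always at most $K$, since any two offsets differ by at most $8H$. Hence $S^0_{ij}=0$ if $j$ is a corner of $i$, and $S^0_{ij}\ge2$ otherwise. Expanding, and using $o_{c'}+t'=Hy_j$, gives
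\[
S^0_{ij}=(t'^2+Kc'^2)-\theta_i^0c'+\ell_i^0(y_j),\qquad
\theta_i^0=K(2c+1)-(2t+1)(o_{c+1}-o_c),
\]
where $\ell_i^0$ is a line of slope $-(2t+1)H$. Each $\theta^0_i$ is a positive integer. At a contact in column $c$, the upper pad has $\theta^0>K(2c+1)$ and the lower pad has $\theta^0<K(2c-1)$, so these two values differ.

Let $B_0$ be an integer bounding the norms in (E1) for the grid system. Put $\Theta=\max_i\theta_i^0$ and $G=\Theta+2B_0+1$. Set
\[
x_j=c',\qquad h_j=G(t'^2+Kc'^2),\qquad\theta_i=G\theta_i^0,\qquad\ell_i=G\ell_i^0.
\]

\emph{Constant terms.} Let $j$ be the contact of a constraint between $w(d)$ and $w'(d)+e$. Let $i,i'$ be the pads of $w,w'$. Increase $x_j$ by $\tau=e/(\theta_{i'}-\theta_i)$ and $h_j$ by $\theta_{i'}\tau$. For any cell $k$, this changes $S_{kj}$ by $(\theta_{i'}-\theta_k)\tau$, which is at most $\Theta$ in absolute value. Do this at every contact. Now $S_{ij}=e$ and $S_{i'j}=0$ at each contact. All other pairs of a cell and one of its corners have $S=0$. All remaining pairs have $S\ge G$.

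\emph{Completeness.} Take a grid solution from (E1). Give each cell the line of its unknown. Put $p_j=w(y_j)$, where $w$ is the unknown owning the corner $j$; at a contact use $w'$. The constraints \eqref{eq:cells} hold at all corners. Every other slack is at least $G-2B_0\ge1$. This proves (E1) and (iii).

\emph{Soundness.} Take a $\nu$-solution of \eqref{eq:cells}. If two cells share a side, its endpoints lie in both of their sets $T$, have $S=0$, and have heights at least $1/H$ apart. The two lines therefore differ by $\Os(\nu)$. Adding along paths shows that all cells of one unknown have the same line up to $\Os(\nu)$. At a contact, \eqref{eq:cells} says that $p_j=z_{i'}(d)$ and $z_i(d)\le p_j+e$, up to $\nu$, with equality if the grid constraint is an equality. We obtain an $\Os(\nu)$-solution of the grid system, and (E2) follows.
\end{proof}

\subsection{The Market}\label{sec:market}

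Let $c_1$ be a sufficiently large integer constant and let $c_2\ge2$ be any fixed integer. Put
\[
\eps=N^{-c_1},\qquad\delta=\eps^{c_2},\qquad\omega=\delta\eps^2.
\]
Object $j$ has features $f_j=(y_j-\delta h_j,\ \delta x_j)$. Every agent $k$ has a preference vector $(1,\theta_k)$, so
\begin{equation}\label{eq:U}
U_{kj}=y_j+\delta(\theta_kx_j-h_j).
\end{equation}

For $j\in T_i$, let $n_{ij}$ be the sum of $H|y_{j'}|$ over the $j'\in T_i$ with $y_jy_{j'}<0$. Let $n_{ij}=0$ for $j\notin T_i$. Then $\sum_jn_{ij}y_j=0$. Write $m_i=\sum_jn_{ij}$. Multiply the row of cell $0$ by an integer of size $\Os(1)$ so that
\begin{equation}\label{eq:ground}
m_0\ge30\sum_{v=1}^Nm_v.
\end{equation}
The \emph{reference lottery} $P^0_i=(n_{ij}/m_i)_j$ has support $T_i$ and satisfies $y\cdot P_i^0=0$. The market has three parts.
\begin{enumerate}
\item Each active cell $i$ contributes $m_i/\omega$ agents with parameter $\theta_i$, and $n_{ij}/\omega$ units of each object $j$.
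\item Each inactive cell $i$ contributes $\eps m_i/\omega$ agents with parameter $\theta_i$, and $\eps n_{ij}/\omega$ units of each object $j$.
\item For each $\theta\in\{0,\eps,2\eps,\dots,\max_i\theta_i\}$ there is one \emph{interpolating} agent with parameter $\theta$, and one extra unit of an arbitrary object.
\end{enumerate}
All counts are integers. There are $\Os(1/\eps)$ interpolating agents, and $1/\omega\le I=\Os(1/\omega)$. The market has polynomial size.

\begin{proposition}\label{prop:reduction}
From any $\delta\eps^2$-envy-free and $\delta^2\eps^3$-efficient allocation $P$ of this market, a solution of \eqref{eq:game} can be computed in polynomial time.
\end{proposition}

We fix such a $P$ and prove the proposition in the next three subsections.

\subsection{Supporting Prices and Equal Budgets}

By \eqref{eq:U} and the envy bound, the numbers $y\cdot P_k$ differ from one another by $\Os(\delta)$. Only the extra units contribute to their sum, so their average is $\Os(\omega/\eps)$. Hence
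\begin{equation}\label{eq:mean}
y\cdot P_k=\Os(\delta)\quad\text{for every agent }k.
\end{equation}
Recall that $1/H\le|y_j|\le8$. It follows that each agent receives some object with $y_j>0$, and some object with $y_j<0$, each with probability at least $N^{-O(1)}$. Call these her two \emph{main objects}.

\begin{lemma}\label{lem:prices}
One can compute weights $\alpha_k\in[0,1]$, prices $q_j$ and numbers $\gamma_k$ such that $R_{kj}:=q_j+\gamma_k-\alpha_kU_{kj}\ge0$ and
\begin{enumerate}
\item[(a)] $\sum_kR_k\cdot P_k=\Os(\delta\eps)$;
\item[(b)] $1-\alpha_k$, $\gamma_k$ and $q_j-y_j$ are all $\Os(\delta)$;
\item[(c)] $q\cdot P_k=\Os(\delta\eps)$ for every $k$;
\item[(d)] $R_k\cdot P_l=\Os(\delta\eps)$ whenever $\theta_k=\theta_l$.
\end{enumerate}
\end{lemma}
\begin{proof}
Maximize $g$ over allocations $P'$ subject to $U_k\cdot P'_k\ge U_k\cdot P_k+g$ for all $k$. This linear program has value at most $\delta^2\eps^3$. Its dual minimizes $\sum_kR_k\cdot P_k$ subject to $R\ge0$, $\alpha\ge0$ and $\sum_k\alpha_k=1$. Scale an optimal dual solution so that $\max_k\alpha_k=1$. The factor is at most $I$, and $I\delta^2\eps^3=\Os(\delta\eps)$. This gives (a).

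Take $l$ with $\alpha_l=1$, and any $k$. Let $j$ be the positive main object of $k$, and $j'$ the negative main object of $l$. By (a), $R_{kj}$ and $R_{lj'}$ are $\Os(\delta)$. Moreover,
\[
R_{kj}+R_{lj'}\ge R_{kj}+R_{lj'}-R_{kj'}-R_{lj}=(1-\alpha_k)(y_j-y_{j'})+\Os(\delta).
\]
Thus $1-\alpha_k=\Os(\delta)$. It follows that $R_{kj}=q_j-y_j+\gamma_k+\Os(\delta)$ for all $k,j$.

We may add a constant to all prices and subtract it from all $\gamma_k$. Do so to make $\min_k\gamma_k=0$. Every row and column of $P$ has sum at least one, so by (a) the minimum of every row and column of $R$ is $\Os(\delta)$. The column minima give $q_j-y_j=\Os(\delta)$. The row minima then give $\gamma_k=\Os(\delta)$. This proves (b).

Write $B_k=q\cdot P_k$ and $\rho_k=R_k\cdot P_k$. For agents $k,l$, put
\begin{align*}
D_{kl}&=\big[U_k\cdot(P_k-P_l)+\delta\eps^2\big]+\big[U_l\cdot(P_l-P_k)+\delta\eps^2\big]\\
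&=\delta(\theta_k-\theta_l)\,x\cdot(P_k-P_l)+2\delta\eps^2.
\end{align*}
Both brackets are nonnegative, so $\alpha_kU_k\cdot(P_k-P_l)\le D_{kl}$. Therefore
\begin{equation}\label{eq:budget}
0\le R_k\cdot P_l=\rho_k+B_l-B_k+\alpha_kU_k\cdot(P_k-P_l)\le\rho_k+B_l-B_k+D_{kl}.
\end{equation}
By symmetry, $|B_k-B_l|\le\rho_k+\rho_l+D_{kl}$.

Sum this over consecutive interpolating agents. Their parameters differ by exactly $\eps$, so the terms involving $x$ telescope to $\Os(\delta\eps)$. The $\Os(1/\eps)$ terms $2\delta\eps^2$ also sum to $\Os(\delta\eps)$, and so do the terms $\rho_k$, by (a). Every other agent shares her parameter with an interpolating agent. Hence all the $B_k$ agree up to $\Os(\delta\eps)$.

By (b) and \eqref{eq:mean}, each $B_k$ is $\Os(\delta)$. Shifting prices by one of them gives (c) and preserves (b). Finally, \eqref{eq:budget} gives (d).
\end{proof}

\subsection{The Linearized Equilibrium Condition}

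\begin{lemma}\label{lem:vi}
One can compute an $\Os(\eps)$-solution $(p,z)$ of \eqref{eq:cells}, of magnitude $\Os(1)$, with the following property. For every exact solution $(p',z')$ of magnitude $\Os(1)$,
\begin{equation}\label{eq:vi}
\sum_{i=0}^Nm_i\,z_i(0)\,(\dot z'_i-\dot z_i)\ge-\Os(\eps).
\end{equation}
\end{lemma}
\begin{proof}
In this proof $k$ ranges over the non-interpolating agents. An agent inherits $S_k$, $\ell_k$, $P_k^0$ and $z'_k$ from her cell. Define
\[
p=\frac{q-y}{\delta},\qquad z_k(y)=\alpha_k\ell_k(y)-\frac{\gamma_k+(1-\alpha_k)y}{\delta}.
\]
These are $\Os(1)$ by Lemma~\ref{lem:prices}(b). By \eqref{eq:U},
\begin{equation}\label{eq:s}
s_{kj}:=R_{kj}/\delta=p_j-z_k(y_j)+\alpha_kS_{kj}\ge0,\qquad\sum_ks_k\cdot P_k=\Os(\eps).
\end{equation}
Let $k,l$ belong to one cell. By Lemma~\ref{lem:prices}(d), both $s_{kj}$ and $s_{lj}$ are $\Os(\eps)$ at the two main objects of $l$. Hence $\lVert z_k-z_l\rVert=\Os(\eps)$. Let $z_i$ be the line of any one agent of cell $i$.

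\emph{An identity.} Let $(p',z')$ be an exact solution of magnitude $\Os(1)$, with slacks $s'_{kj}=p'_j-z'_k(y_j)+S_{kj}\ge0$. We compute
\[
\Gamma=\omega\sum_k(s'_k-s_k)\cdot(P_k-P_k^0)
\]
in two ways. First, $s'_k\cdot P^0_k=0$, so \eqref{eq:s} gives
\begin{equation}\label{eq:G1}
\Gamma=\omega\sum_k\big(s'_k\cdot P_k+s_k\cdot P_k^0\big)+\Os(\delta\eps).
\end{equation}
Every term in this sum is nonnegative. Second,
\[
s'_{kj}-s_{kj}=(p'_j-p_j)-(z'_k-z_k)(y_j)+(1-\alpha_k)S_{kj}.
\]
For each $j$, the sum $\sum_k(P_{kj}-P^0_{kj})$ is the number of extra units of $j$ minus the interpolating agents' consumption of $j$. This is $\Os(1/\eps)$, so the price terms contribute $\Os(\delta\eps)$ to $\Gamma$. The intercepts of the lines cancel, and $y\cdot P_k^0=0$. Thus
\begin{equation}\label{eq:G2}
\Gamma=\omega\sum_k\Big[-(\dot z'_k-\dot z_k)\,y\cdot P_k+(1-\alpha_k)\,S_k\cdot(P_k-P_k^0)\Big]+\Os(\delta\eps).
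\end{equation}
Each bracket is $\Os(\delta)$ by \eqref{eq:mean} and Lemma~\ref{lem:prices}(b). In particular, $\Gamma=\Os(\delta)$.

\emph{Feasibility.} Apply this to any solution from (E1). By \eqref{eq:G1}, $\omega\sum_ks_k\cdot P_k^0=\Os(\delta)$. Every cell has at least $\eps/\omega$ agents, so one of them has $s_k\cdot P^0_k=\Os(\delta/\eps)=\Os(\eps)$. Since $P^0_{ij}\ge1/m_i$ on $T_i$, that agent has $s_{kj}=\Os(\eps)$ for all $j\in T_i$. Together with \eqref{eq:s} and $\lVert z_k-z_i\rVert=\Os(\eps)$, this shows that $(p,z)$ is an $\Os(\eps)$-solution.

Equation \eqref{eq:G1} also gives $\omega\sum_ks'_k\cdot P_k=\Os(\delta)$. By Proposition~\ref{prop:plane}(iii), it follows that
\begin{equation}\label{eq:active}
\omega\sum_{k\text{ active}}|S_k\cdot P_k|=\Os(\delta),\qquad\text{while }S_k\cdot P^0_k=0\text{ for active }k.
\end{equation}

\emph{The leading term.} Return to an arbitrary $(p',z')$. There are $\Os(\eps/\omega)$ inactive agents, so they contribute $\Os(\delta\eps)$ to \eqref{eq:G2}. By \eqref{eq:active}, the active agents' terms containing $1-\alpha_k$ contribute $\Os(\delta^2)$. For the remaining terms, Lemma~\ref{lem:prices}(c), \eqref{eq:s} and \eqref{eq:mean} give
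\[
-y\cdot P_k=\delta\,p\cdot P_k+\Os(\delta\eps)=\delta z_k(0)-\delta\alpha_kS_k\cdot P_k+\Os(\delta\eps).
\]
Use \eqref{eq:active} once more, and replace each $z_k$ by the line of its cell. We obtain
\[
\Gamma=\delta\sum_{i=0}^Nm_iz_i(0)(\dot z'_i-\dot z_i)+\Os(\delta\eps).
\]
By \eqref{eq:G1}, $\Gamma\ge-\Os(\delta\eps)$. Dividing by $\delta$ proves \eqref{eq:vi}.
\end{proof}

\subsection{Completing the Reduction}

\begin{proof}[Proof of Proposition~\ref{prop:reduction}]
Take $(p,z)$ from Lemma~\ref{lem:vi}. Let $\xi_v$ be the point of $[0,1]$ nearest to $\dot z_v-\dot z_0$. By (E2),
\[
\dot z_v=\dot z_0+\xi_v+\Os(\eps),\qquad z_v(0)=z_0(0)+\psi_v(\xi)+\Os(\eps).
\]
Let $\xi'\in[0,1]^N$ and $\tau\in\{0,\pm1\}$. Take the solution of (E1) for $\xi'$. Add the line $z_0(y)+\tau y$ to all of its lines, and add the value of that line at $y_j$ to $p'_j$. No slack changes, so \eqref{eq:vi} gives
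\begin{equation}\label{eq:final}
\tau\sum_{i=0}^Nm_iz_i(0)+\sum_{v=1}^Nm_vz_v(0)(\xi'_v-\xi_v)\ge-\Os(\eps).
\end{equation}

First take $\xi'=\xi$ and $\tau=\pm1$. Then $\sum_{i=0}^Nm_iz_i(0)=\Os(\eps)$. Since $|\psi_v|\le3/2$, \eqref{eq:ground} yields $|z_0(0)|\le3/62+\Os(\eps)$. For large $c_1$, therefore, $|z_v(0)-\psi_v(\xi)|\le1/20$ for every $v$.

Now take $\tau=0$ and change one coordinate of $\xi$. If $\psi_v(\xi)>1/10$, then $z_v(0)>1/20$, and setting $\xi'_v=0$ in \eqref{eq:final} gives $\xi_v=\Os(\eps)$. If $\psi_v(\xi)<-1/10$, setting $\xi'_v=1$ gives $1-\xi_v=\Os(\eps)$. For large $c_1$, $\xi$ satisfies \eqref{eq:game}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Theorem~\ref{thm:game} and Proposition~\ref{prop:reduction} with $c_2=4$. Adding $9$ to the first feature adds $9$ to every utility and makes all data nonnegative. Then $\sigma_1\ge1$, while $\sigma_2$ is at most the norm of the second feature column, which is $\Os(\eps^4)$. Since $I=\Os(\eps^{-6})$, we have $\sigma_2/\sigma_1\le I^{-1/2}$ for large $c_1$. For $X>2$, append zero features.
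\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
We may assume that $\eta\le1$. Take $c_2=\lceil4/\eta\rceil$, so that $\delta^\eta\le\eps^4$. Let $\bar y=\mu\cdot y=\Os(\delta)$ and $\kappa=\sum_j\mu_j|y_j-\bar y|$. Then $1/(2H)\le\kappa\le9$. Replace $f_j$ by $(f_j-(\bar y,0))/\kappa$. The resulting market is $\Delta$-aligned with $b=(y-\bar y)/\kappa$ and $\Delta=\Os(\delta)$.

In the original units, envy $\Delta^{1+\eta}$ becomes $\Os(\delta\eps^4)$ and loss $\Delta^{2+\eta}$ becomes $\Os(\delta^2\eps^4)$. For large $c_1$ these are at most $\delta\eps^2$ and $\delta^2\eps^3$. Proposition~\ref{prop:reduction} applies.
\end{proof}

\subsection{Hylland--Zeckhauser Equilibria}

Suppose that capacities are one and utilities lie in $[0,1]$. An \emph{$e$-approximate HZ equilibrium} \cite{CCPY} is an allocation together with nonnegative prices whose minimum is zero. Each agent must spend at most $1+e$, and her utility must be at least that of her best lottery of cost at most $1$, minus $e$.

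\begin{corollary}\label{cor:hz}
Finding an $I^{-2}$-approximate HZ equilibrium is PPAD-complete for utility matrices of rank two.
\end{corollary}
\begin{proof}
Membership is proved in \cite{VY}. Consider an $e$-approximate equilibrium $P$. A lottery costing at most $1+e$ becomes affordable if we scale it by $1/(1+e)$ and complete it with a free object. This loses at most $e$ in utility. Every such lottery is therefore worth at most $U_i\cdot P_i+2e$ to agent $i$. So $P$ is $2e$-envy-free. It is also $2e$-efficient: an allocation improving everyone by more than $2e$ would cost more than $I(1+e)$, yet all allocations have the same total cost.

In the market of Section~\ref{sec:market}, add $9$ to the first feature, divide both features by $18$, and split objects into unit copies. Utilities now lie in $[0,1]$. In the original units, the envy and the loss of an $I^{-2}$-approximate equilibrium are at most $36I^{-2}\le36\omega^2\le\delta^2\eps^3$. Proposition~\ref{prop:reduction} applies.
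\end{proof}

\section{Discussion and Extensions}

\subsection{Retaining More Singular Vectors}

In our hard markets, projection onto the top two singular vectors discards nothing. Unless every PPAD problem is solvable in polynomial time, no efficient rank-$k$ extension of spectral matching can therefore guarantee both envy-freeness and Pareto efficiency. A spectral gap still helps. Theorem~\ref{thm:alg} turns a first-order disagreement among agents into a second-order loss, and Theorem~\ref{thm:sharp} shows that this correction cannot be carried to any higher order in polynomial time.

\subsection{Constant Accuracy}

For fixed $X$, hardness requires an error that vanishes with the market size. Fix $e>0$ and suppose that $u_i,f_j\in[0,1]^X$. Round all coordinates down to multiples of $e/(4X)$. Utilities change by at most $e/2$, and only a constant number of agent and object types remain.

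The rounded market has an envy-free and efficient allocation that treats equal types equally. It maximizes a positively weighted sum of utilities, so every allocation supported within its support is also efficient. Enumerate the type-level supports. For each, find an envy-free allocation and test its efficiency by linear programming. The result is $e$-envy-free and $e$-efficient in the original market.

\section{Conclusion}

Fair and efficient matching is a sorting problem with one feature, and with two it is as hard as with arbitrary utilities. The hardness survives when the second feature is a vanishing perturbation of a common score. In that regime, either envy of order $\Delta$ or efficiency loss of order $\Delta^2$ makes the problem tractable, and improving both exponents is PPAD-complete.

\subsection{Limitations and Future Work}

The lower bounds concern worst-case markets, and the polynomials in the reduction have large degree. They leave open the complexity of two-feature markets with randomly perturbed data. Theorem~\ref{thm:sp} requires a common score that is fixed in advance, and we do not claim that its mechanism is envy-free. The best loss attainable by a strategyproof and symmetric mechanism on aligned markets remains open.

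\end{document}
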